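# A short convergence proof for multiplicative updates in nonnegative quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Sha, Saul, and Lee that their multiplicative updates drive a convex quadratic function monotonically to its minimum over the nonnegative orthant. The proof rests on a factorization of the gradient, the inequality of arithmetic and geometric means, and a completed square. It needs no auxiliary function and no general convergence theorem. It covers every positive semidefinite matrix for which the updates are defined and every positive starting point, without assuming bounded level sets or a unique minimum. For support vector machines, the same factorization also sharpens the original bound on the decay of non-support vector coefficients.

## 1 Introduction

Training a support vector machine (SVM) amounts to minimizing a convex quadratic function of nonnegative variables. Sha, Saul, and Lee [13] proposed to do this by rescaling all the variables at once, each by a factor available in closed form. Their main theorem asserts that the objective then decreases to its global minimum, provided that its matrix is positive semidefinite. Singular matrices matter here, because a kernel matrix is singular whenever the examples outnumber the dimensions of the feature space.

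The usual tool for analyzing multiplicative updates is an auxiliary function that bounds the objective from above [8], and the sketch in [13] follows this route. Such a bound shows that the objective decreases, but it does not identify the limit. The updates have fixed points on the boundary that are not minima, and the sketch does not exclude convergence to them. Lin [9] discusses the same difficulty in nonnegative matrix factorization. The closest work to ours, and the only complete convergence proof we know for these updates, is the later article of Sha, Lin, Saul, and Lee [12]. It treats positive definite matrices by combining the auxiliary function, Zangwill's convergence theorem [15], and a further analysis that excludes the spurious fixed points.¹

Related algorithms have their own analyses. When the matrix has nonnegative entries and the linear term is negative, the updates reduce to the image space reconstruction algorithm, studied by De Pierro [4] and Eggermont [6]. Brand and Chen [3] and Xiao and Chen [14] proposed different multiplicative updates for matrices of mixed sign. The short argument in [14] proves descent for positive definite matrices, but takes for granted that the limiting value is the minimum. For matrix splitting methods, Luo and Tseng settled the singular case [10] and later treated it by error bounds [11].

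In this paper, we prove the theorem of [13] directly and in its stated generality. One scalar inequality replaces the auxiliary function. One completed square replaces the analysis of limit points of the iterates: it shows that the *gradients* converge, and it also certifies optimality. We never need to know whether the iterates themselves are bounded, so singular matrices require no separate treatment. No result from the works above is used in the proof.

¹ This summary of the hypotheses and method of [12] is from memory and has not been checked against its full text.

## 2 Nonnegative quadratic programming

Let $\mathbf A$ be a symmetric positive semidefinite matrix and $\mathbf b$ any vector. The problem is to minimize

$$F(\mathbf v)=\tfrac12\mathbf v^\top\mathbf A\mathbf v+\mathbf b^\top\mathbf v \tag{1}$$

over $\mathbf v\ge 0$. We write $\mathbf g=\mathbf A\mathbf v+\mathbf b$ for the gradient.

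### 2.1 Multiplicative updates

Put $A^\pm_{ij}=\max(\pm A_{ij},0)$, and abbreviate $p_i=(\mathbf A^+\mathbf v)_i$ and $n_i=(\mathbf A^-\mathbf v)_i$. Thus $g_i=p_i-n_i+b_i$. The updates of [13] replace all the coordinates simultaneously by

$$v_i'=\gamma_iv_i,\qquad \gamma_i=\frac{-b_i+\sqrt{b_i^2+4p_in_i}}{2p_i}. \tag{2}$$

This formula presupposes $A_{ii}>0$. Indeed, a zero on the diagonal of a positive semidefinite matrix forces the whole row, and hence the denominator, to vanish. Given $A_{ii}>0$, we have $p_i\ge A_{ii}v_i>0$ whenever $v_i>0$. A coordinate equal to zero is left at zero.

Our analysis uses the conjugate of the numerator,

$$r_i=\tfrac12\Big(b_i+\sqrt{b_i^2+4p_in_i}\Big),\qquad 0\le r_i\le |b_i|+\sqrt{p_in_i}. \tag{3}$$

When $p_i>0$, we have $r_i=\gamma_ip_i+b_i$ and $\gamma_ir_i=n_i$. The gradient therefore factors:

$$g_i=(1-\gamma_i)(p_i+r_i). \tag{4}$$

In terms of the step $\boldsymbol\delta=\mathbf v'-\mathbf v$, this gives

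$$v_ig_i=-(p_i+r_i)\,\delta_i\qquad\text{and}\qquad g_i\delta_i\le0. \tag{5}$$

Both relations also hold, trivially, when $v_i=0$.

### 2.2 Fixed points

By eq. (5), a point is fixed exactly when $v_ig_i=0$ for all $i$. A minimum must also satisfy $\mathbf g\ge0$, and this does not follow. For example, if $F=v_1^2+v_1v_2+v_2^2-v_1-v_2$, then $(\frac12,0)$ is a fixed point with value $-\frac14$, while the minimum is $-\frac13$. For this reason the updates are started with all coordinates positive, as in the experiments of [13].

A positive coordinate can still be sent exactly to zero, but only harmlessly:

$$\text{if an update sends } v_i>0 \text{ to zero, then } g_i\ge0 \text{ at all later iterations.} \tag{6}$$

To see this, note that $\gamma_i=0$ requires $n_i=0$ and $b_i\ge0$. The set of positive coordinates never grows, so $n_i$ remains zero and $g_i=p_i+b_i\ge0$ from then on.

### 2.3 Monotonic convergence

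We can now state the main theorem of [13], with its implicit conditions written out.

**Theorem 1** *Let $\mathbf A$ be symmetric and positive semidefinite with positive diagonal. Let $\mathbf v^0,\mathbf v^1,\dots$ be generated by eq. (2) from any $\mathbf v^0$ with positive coordinates. Then $F(\mathbf v^t)$ is nonincreasing and tends to $\inf_{\mathbf u\ge0}F(\mathbf u)$.*

We write an infimum because semidefiniteness alone does not bound $F$ from below. The theorem includes the case where the infimum is $-\infty$.

The proof, given in Appendix A, has three steps. First, each update lowers $F$ by at least a constant times $\|\boldsymbol\delta\|^2$. Second, the products $v_ig_i$ tend to zero along a subsequence. Third, the gradients converge to a nonnegative limit. The proof also yields the following statement about the iterates.

**Corollary 1** *In the setting of Theorem 1, write $\mathbf A=\mathbf B^\top\mathbf B$. If $\mathbf u$ minimizes $F$ over the nonnegative orthant, then $\mathbf B\mathbf v^t\to\mathbf B\mathbf u$. If $\mathbf u$ is the only minimizer, then $\mathbf v^t\to\mathbf u$.*

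Several ingredients are familiar. The estimate for $\mathbf A^+$ in the first step is the one used by Lee and Seung [8]. The completed square is weak duality for quadratic programs [5]. Trapping a sequence near one of its limit points is the pattern of the capture arguments for descent methods [1, 2]. The closing observation, that a coordinate with a persistently negative derivative cannot decay, is standard for multiplicative updates (see, for example, [7]). What we add is the estimate for $\mathbf A^-$, the subsequence that dispenses with bounded iterates, and the use of the signs in eq. (5) to trap the gradient.

## 3 Support vector machines

Consider examples with feature vectors $\boldsymbol\phi_i$ and labels $y_i=\pm1$. As in [13], suppose that a hyperplane through the origin separates the classes, so that some $\mathbf z$ satisfies $y_i\langle\boldsymbol\phi_i,\mathbf z\rangle\ge1$ for all $i$. Training minimizes

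$$L(\boldsymbol\alpha)=\tfrac12\|\mathbf w(\boldsymbol\alpha)\|^2-\sum_i\alpha_i,\qquad \mathbf w(\boldsymbol\alpha)=\sum_i\alpha_iy_i\boldsymbol\phi_i, \tag{7}$$

over $\boldsymbol\alpha\ge0$. Since $\sum_i\alpha_i\le\|\mathbf z\|\,\|\mathbf w(\boldsymbol\alpha)\|$, the loss tends to infinity with $\sum_i\alpha_i$, so it has a minimizer $\boldsymbol\alpha^*$. The vector $\mathbf w^*=\mathbf w(\boldsymbol\alpha^*)$ is the normal of the maximum margin hyperplane.

### 3.1 Multiplicative updates

Eq. (7) has the form of eq. (1), with $A_{ij}=y_iy_j\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle$ and $b_i=-1$. Separability ensures that $A_{ii}>0$. Take for $\mathbf B$ the matrix with columns $y_i\boldsymbol\phi_i$, expressed in an orthonormal basis of their span. Corollary 1 then gives $\mathbf w(\boldsymbol\alpha^t)\to\mathbf w^*$. Thus the classifiers converge to the maximum margin classifier even when the optimal coefficients are not unique.

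### 3.2 Asymptotic convergence

If a single non-support vector coefficient is perturbed away from zero at $\boldsymbol\alpha^*$, its update multiplies it, to first order, by the factor $\gamma_i$ evaluated at $\boldsymbol\alpha^*$. The second theorem of [13] bounds this factor geometrically. Eq. (4) gives a shorter derivation and a better constant.

**Theorem 2** *Let $d=1/\|\mathbf w^*\|$ be the margin and $d_i=|\langle\boldsymbol\phi_i,\mathbf w^*\rangle|/\|\mathbf w^*\|$ the distance of example $i$ from the hyperplane. Put $\ell_i=\|\boldsymbol\phi_i\|$ and $\ell=\max_j\ell_j$. Then, at $\boldsymbol\alpha^*$,*

$$\gamma_i\le\left[1+\frac{(d_i-d)\,d}{\ell_i\,\ell}\right]^{-1}. \tag{8}$$

The bound in [13] has an extra factor of $\frac12$ in front of the fraction. The proof is in Appendix B.

## 4 Conclusion

The convergence of the updates of Sha, Saul, and Lee follows from a few elementary properties. The objective falls by at least a constant times the squared step length. No coordinate moves in the direction of its partial derivative, and none is stranded at zero with a negative derivative. Finally, $|v_ig_i|$ is at most a constant times $(1+\|\mathbf v\|)\|\boldsymbol\delta\|$. The last two steps of our proof use nothing else about eq. (2), so they apply to any update for a convex quadratic that preserves nonnegativity and has these properties.

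## A Proof of Theorem 1

**Step 1: descent.** Consider one update. Zero coordinates contribute nothing, so all sums in this step run over indices with $v_i>0$. Put $s_i=\gamma_i-1$, so that $\delta_i=v_is_i$. By eq. (4),

$$-\mathbf g^\top\boldsymbol\delta=P+R,\qquad\text{where}\quad P=\sum_ip_iv_is_i^2,\quad R=\sum_ir_iv_is_i^2 .$$

We use two scalar inequalities:

$$s_is_j\le\frac{s_i^2+s_j^2}{2},\qquad\qquad -s_is_j\le\frac{s_i^2}{\gamma_i}+\frac{s_j^2}{\gamma_j}. \tag{9}$$

The second is needed only when $A^-_{ij}>0$, in which case $n_i,n_j>0$ and so $\gamma_i,\gamma_j>0$. Expanded, it reads $\gamma_i\gamma_j+1/\gamma_i+1/\gamma_j\ge3$, which is the inequality of arithmetic and geometric means.

Sum the two inequalities with weights $A^+_{ij}v_iv_j$ and $A^-_{ij}v_iv_j$, respectively. Since $n_i/\gamma_i=r_i$, we get $\boldsymbol\delta^\top\mathbf A^+\boldsymbol\delta\le P$ and $-\boldsymbol\delta^\top\mathbf A^-\boldsymbol\delta\le2R$. Together with $p_i\ge A_{ii}v_i$, these give

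$$F(\mathbf v)-F(\mathbf v')=-\mathbf g^\top\boldsymbol\delta-\tfrac12\boldsymbol\delta^\top\mathbf A\boldsymbol\delta\;\ge\;\tfrac12P\;\ge\;\tfrac12\sum_iA_{ii}\delta_i^2. \tag{10}$$

Hence $F(\mathbf v^t)$ decreases to a limit $F_\infty$. If $F_\infty=-\infty$, the theorem holds. Otherwise, eq. (10) shows that $\sum_t\|\boldsymbol\delta^t\|^2<\infty$.

**Step 2: a formula for the gap.** By the Cauchy–Schwarz inequality, $\|\mathbf v^t\|\le\|\mathbf v^0\|+\sum_{k<t}\|\boldsymbol\delta^k\|=O(\sqrt t)$. Eqs. (3) and (5) then give a constant $C$ such that

$$|v_i^tg_i^t|\le C\sqrt t\,\|\boldsymbol\delta^t\|\qquad(t\ge1).$$

Since $\sum_t\|\boldsymbol\delta^t\|^2$ converges and $\sum_t1/t$ diverges, $\liminf_t t\|\boldsymbol\delta^t\|^2=0$. So there is a subsequence $T$ along which

$$v_i^tg_i^t\to0\quad\text{for every } i. \tag{11}$$

Write $\mathbf A=\mathbf B^\top\mathbf B$ and $\mathbf w^t=\mathbf B\mathbf v^t$, so that $\mathbf g^t=\mathbf B^\top\mathbf w^t+\mathbf b$. Along $T$,

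$$\tfrac12\|\mathbf w^t\|^2=\sum_iv_i^tg_i^t-F(\mathbf v^t)\to-F_\infty .$$

After thinning $T$, we may therefore assume that $\mathbf w^t$ converges along $T$ to some $\mathbf w^*$ with $\frac12\|\mathbf w^*\|^2=-F_\infty$. Put $\mathbf g^*=\mathbf B^\top\mathbf w^*+\mathbf b$. Completing the square gives, for every $\mathbf u$,

$$F(\mathbf u)-F_\infty=\mathbf u^\top\mathbf g^*+\tfrac12\|\mathbf B\mathbf u-\mathbf w^*\|^2. \tag{12}$$

It remains only to show that $\mathbf g^*\ge0$.

**Step 3: the limiting gradient.** By the signs in eq. (5), the numbers

$$\varepsilon_t=\sum_i|g_i^t\delta_i^t|=-(\mathbf g^t)^\top\boldsymbol\delta^t=F(\mathbf v^t)-F(\mathbf v^{t+1})+\tfrac12\|\mathbf B\boldsymbol\delta^t\|^2$$

have a finite sum. Let $Q_t=\frac12\|\mathbf w^t-\mathbf w^*\|^2$. For every sufficiently small $\eta>0$, the condition $Q_t<\eta$ implies $|g_i^*|\le2|g_i^t|$ for all $i$. This is trivial if $g_i^*=0$, and follows by continuity otherwise. Subtracting eq. (12) at $\mathbf v^t$ from eq. (12) at $\mathbf v^{t+1}$, and using descent, we obtain

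$$Q_{t+1}-Q_t\le-(\mathbf g^*)^\top\boldsymbol\delta^t\le2\varepsilon_t\qquad\text{whenever } Q_t<\eta. \tag{13}$$

Choose $m\in T$ so large that $Q_m+2\sum_{t\ge m}\varepsilon_t<\eta$. By induction, eq. (13) gives $Q_t\le Q_m+2\sum_{m\le k<t}\varepsilon_k<\eta$ for all $t\ge m$. As $\eta$ can be arbitrarily small, $\mathbf w^t\to\mathbf w^*$ and $\mathbf g^t\to\mathbf g^*$ along the whole sequence.

Suppose that $g_i^*<0$ for some $i$. Then $g_i^t<0$ for all large $t$, so $v_i^t$ is never zero by (6), and is eventually nondecreasing by eq. (5). Thus $v_i^tg_i^t$ is eventually bounded away from zero, contradicting eq. (11).

Hence $\mathbf g^*\ge0$, and eq. (12) gives $F(\mathbf u)\ge F_\infty$ for every $\mathbf u\ge0$. Since the iterates are nonnegative, $F_\infty$ is the infimum. ∎

**Proof of Corollary 1.** At a minimizer $\mathbf u$, the left side of eq. (12) vanishes and both terms on the right are nonnegative. Hence $\mathbf B\mathbf u=\mathbf w^*=\lim_t\mathbf B\mathbf v^t$.

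Now suppose that $\|\mathbf v^t-\mathbf u\|\ge\rho>0$ for infinitely many $t$. For these $t$, the point at distance $\rho$ from $\mathbf u$ on the segment to $\mathbf v^t$ is nonnegative and, by convexity, has value at most $F(\mathbf v^t)$. These points accumulate at a second minimizer. ∎

## B Proof of Theorem 2

Evaluate all quantities at $\boldsymbol\alpha^*$, where optimality gives $g_j\ge0$ and $\alpha_j^*g_j=0$ for all $j$. Then $p_i=g_i+n_i+1>0$, and eqs. (2) and (4) show that $0<\gamma_i\le1$. Since $\gamma_ir_i=n_i$, eq. (4) gives

$$g_i=\Big(\frac1{\gamma_i}-1\Big)(\gamma_ip_i+n_i)\le\Big(\frac1{\gamma_i}-1\Big)(p_i+n_i). \tag{14}$$

We translate both sides into distances as in [13]. On the left, $g_i=y_i\langle\boldsymbol\phi_i,\mathbf w^*\rangle-1=(d_i-d)/d$. On the right, $\sum_j\alpha_j^*g_j=0$ implies $\sum_j\alpha_j^*=\|\mathbf w^*\|^2=1/d^2$, so that

$$p_i+n_i=\sum_j|\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle|\,\alpha_j^*\le\frac{\ell_i\ell}{d^2}.$$

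Substituting into eq. (14) gives $1/\gamma_i-1\ge(d_i-d)d/(\ell_i\ell)$, which is eq. (8). ∎
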